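\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\data}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Sharp growth laws for Bayesian data fusion\\ with shared priors and growing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion node that multiplies the posteriors of $M$ agents counts their common prior $M$ times. Wu, Imbiriba, Elvira and Closas proved that the Kullback--Leibler (KL) and $\chi^2$ divergences between the exact posterior and this product do not decrease with $M$ when one fixed dataset is divided among the agents. We strengthen their theorem and extend it to agents that bring new data. For fixed data and arbitrary distributions, every $f$-divergence is monotone, and we find the optimal growth laws for KL and $\chi^2$. For $N$ samples from an exponential family with a log-concave prior, in any dimension, every R\'enyi divergence of order at least one grows at least in proportion to $M-1$ in conditional expectation, as long as $N/(M-1)$ does not increase. This threshold is exact. For linear Gaussian measurements and the KL divergence, the exact condition for monotonicity is that $N/(M-1)^2$ does not increase. When all agents bring equally many samples, the KL divergence divided by $M-1$ is a submartingale, and we identify its limit. Closed-form examples show that monotonicity can fail outside our hypotheses.
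\end{abstract}

\section{Introduction and related works}

In distributed Bayesian inference, sensors, robots or learning clients summarize their observations by local posteriors, and a central node combines these summaries. If the agents start from the same prior, each summary contains a copy of it. The Bayesian committee machine \cite{tresp} divides out the extra copies, and consensus Monte Carlo \cite{scott} gives each agent a fractional power of the prior. The product of experts \cite{deisenroth} makes no correction, so it can be used by a node that does not know the prior. These and other rules are surveyed in \cite{koliander}.

The work closest to ours is that of Wu, Imbiriba, Elvira and Closas \cite{wu}. They compare the exact rule, based on conditionally independent likelihoods (CIL), with the uncorrected product, which they call the conditionally independent posterior (CIP) rule. Their main result \cite[Theorem~2]{wu} is that the KL and $\chi^2$ divergences between the two are nondecreasing in the number $M$ of agents. They also discuss the limit of a flat prior \cite[Theorem~1]{wu}, without a rate. Among related studies, Szab\'o and van Zanten \cite{szabo} show that a product of Gaussian experts can contract at a suboptimal rate in the white noise model. Kallioinen et al.\ \cite{kallioinen} use powers of the prior as a sensitivity diagnostic. The recent paper \cite{wu26} removes the extra copies of the prior by exchanging increments of natural parameters in conjugate families.

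The theorem of \cite{wu} keeps the pooled dataset fixed while $M$ grows. An agent that joins a network, however, usually brings its own observations, and then two effects compete. The extra copy of the prior moves CIP away from CIL, while the extra data bring them closer. The convexity argument of \cite{wu} does not compare these effects, because the exact posterior now changes with $M$.

We make this comparison, with no asymptotics and no dependence on the dimension. Our main inequality, Theorem~\ref{thm:new}, is stated for arbitrary distributions and contains \cite[Theorem~2]{wu} as the case of no new data. Theorems~\ref{thm:exp} and~\ref{thm:gauss} determine exactly how fast the data may grow in exponential families and in linear Gaussian models with log-concave priors. Theorem~\ref{thm:fixed} gives optimal growth laws in the original setting of \cite{wu}.

Several tools come from elsewhere. The extension to all $f$-divergences uses the classical crossing argument of Karlin and Novikoff \cite{karlin}; see also Lehmann \cite{lehmann}. For new data we use McCann's displacement convexity \cite{mccann} and the transport inequality with Bregman cost of Bobkov and Ledoux \cite{bobkov}, discussed further in \cite{cordero}. From these we derive a reverse hypercontractive inequality for the Bayesian update. Such inequalities go back to Borell \cite{borell}, who treated the Gaussian case. Their formulation through entropy and couplings is due to Kamath, to Beigi and Nair, and to Liu et al.; see \cite{liu} and its references. Conforti and Ripani \cite{conforti} relate them to transport inequalities for diffusions. To our knowledge, the growth laws with new data and their thresholds have not appeared before.

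Section~\ref{sec:schemes} recalls the two fusion rules, and Section~\ref{sec:models} introduces the models and a measure of the information in new data. The results are stated in Section~\ref{sec:analysis} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes, and the appendices contain the proofs.

\section{Bayesian data fusion schemes}\label{sec:schemes}

The unknown $\theta$ lies in a Borel set $\Theta\subseteq\mathbb R^d$. It has a positive prior density $\pi=e^{-V}$ with respect to a reference measure, such as Lebesgue or counting measure. The local datasets $\data_1,\dots,\data_M$ are conditionally independent given $\theta$, and together they form $\data$. We write $P(g)=\int g\,dP$. Expectations $\E$ refer to the joint law of $\theta\sim\pi$ and the data. Table~\ref{tb:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tb:notation}
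\begin{tabular}{l|l}
Symbol & Meaning\\ \hline
$M\le M'$ & Numbers of agents before and after the network grows, with $M\ge2$.\\
$s=M-1$, $s'=M'-1$ & Numbers of extra copies of the prior.\\
$\lambda=s'/s$ & Growth factor of the number of extra copies.\\
$\data$, $\data'=(\data,Y)$ & Pooled data before and after; $Y$ denotes the new data.\\
$P$, $P'$ & Exact posteriors given $\data$ and $\data'$.\\
$R_{\alpha,M}$, $\KL_M$, $\chi^2_M$ & Divergences between CIL and CIP; a prime means that $\data'$ is used.
\end{tabular}
\end{table}

\noindent\textbf{CIL fusion rule.}
This rule returns the exact posterior $P$, whose density is
\begin{equation}
p(\theta|\data)\propto \pi(\theta)^{1-M}\prod_{m=1}^M p(\theta|\data_m).
\end{equation}

\noindent\textbf{CIP fusion rule.}
This rule returns the law $\wt P_M$ with density proportional to $\prod_m p(\theta|\data_m)$. Hence
\begin{equation}\label{eq:tilt}
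\frac{d\wt P_M}{dP}=\frac{e^{-sV}}{P(e^{-sV})}.
\end{equation}
As in \cite{wu}, every CIP posterior under discussion is assumed to be normalizable. This is automatic if $\pi$ is bounded.

For convex $f$ on $(0,\infty)$ with $f(1)=0$, the $f$-divergence between the rules is $P(f(d\wt P_M/dP))$. Replacing $f(x)$ by $xf(1/x)$ exchanges the two laws, so both orders are covered. Let $R_{\alpha,M}$ be the R\'enyi divergence $D_\alpha(P\|\wt P_M)$ of order $\alpha\in[1,\infty)$. By \eqref{eq:tilt}, $R_{\alpha,M}=G_\alpha(P,-sV)$, where
\begin{equation}\label{eq:G}
G_1(P,g)=\log P(e^g)-P(g),\qquad
G_{1+\beta}(P,g)=\log P(e^g)+\frac1\beta\log P(e^{-\beta g})\quad(\beta>0).
\end{equation}
The divergences studied in \cite{wu} are $\KL_M=R_{1,M}$ and $\chi^2_M=e^{R_{2,M}}-1$. The value $+\infty$ is allowed.

\section{Fusion with new data}\label{sec:models}

Let the new data $Y$ have law $L_\theta$ given $\theta$, and let them be conditionally independent of $\data$. Put
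\[
c(\theta,u)=\KL(L_\theta\|L_u).
\]
We compare the information in $Y$ with the information already in $P$ through a transport inequality.

\begin{defn}\label{def:rel}
The new data have \emph{relative information at most $\rho$} at $P$ if every probability law $Q$ with bounded density $dQ/dP$ admits a coupling of $\theta\sim P$ and $u\sim Q$ such that
\[
\E\,c(\theta,u)\le\rho\,\KL(Q\|P).
\]
\end{defn}

If there are no new data, then $c=0$ and this holds with $\rho=0$ for every $P$. The next criterion is a form of the Bobkov--Ledoux inequality. For a differentiable convex function $A$, write
\[
B_A(u,\theta)=A(u)-A(\theta)-\nabla A(\theta)^\top(u-\theta).
\]

\begin{prop}\label{prop:criterion}
Let $\Theta$ be open and convex, and let $P$ have Lebesgue density $e^{-W}$ on $\Theta$. Let $\rho>0$, and let $A$ be differentiable and convex on $\Theta$. If $c(\theta,u)\le B_A(u,\theta)$ for all $\theta,u$ and $\rho W-A$ is convex, then the new data have relative information at most $\rho$.
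\end{prop}
\begin{proof}
See Appendix~\ref{ap:transport}.
\end{proof}

In the two models below, $\Theta$ is open and convex and the reference measure is Lebesgue measure. The prior is called log-concave if $V$ is convex.

\noindent\textbf{Exponential family models.}
The samples are conditionally i.i.d.\ with density
\begin{equation}
p(y|\theta)=p_0(y)\exp\{\theta^\top T(y)-A(\theta)\},\qquad\theta\in\Theta.
\end{equation}
If $\data$ has $N$ samples and $\data'$ has $N'$ samples, then
\begin{equation}\label{eq:expW}
W=V+NA+\text{affine function},\qquad c(\theta,u)=(N'-N)B_A(u,\theta).
\end{equation}

\noindent\textbf{Linear Gaussian models.}
The samples are conditionally independent with $y_i\sim\mathcal N(F_i\theta,\Sigma_i)$, where $F_i$ and $\Sigma_i\succ0$ are fixed. Let $H=\sum_iF_i^\top\Sigma_i^{-1}F_i$ be the information matrix of $\data$, and let $H'$ be that of $\data'$. Then
\begin{equation}\label{eq:gaussW}
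W(\theta)=V(\theta)+\tfrac12\theta^\top H\theta+\text{affine function},\qquad
c(\theta,u)=\tfrac12(u-\theta)^\top(H'-H)(u-\theta).
\end{equation}
The prior need not be conjugate in either model.

\section{Growth analysis of CIL and CIP fusion strategies}\label{sec:analysis}

We ask how the divergence changes when the network grows from $M$ to $M'$ agents. Throughout, $2\le M\le M'$ and $\lambda=(M'-1)/(M-1)$. For a single agent the two rules coincide. We start with the setting of \cite{wu}.

\begin{thm}[Fixed data]\label{thm:fixed}
For arbitrary distributions and a fixed dataset $\data$:
\begin{enumerate}
\item[(a)] every $f$-divergence between CIL and CIP is nondecreasing in $M$;
\item[(b)] $R_{\alpha,M'}\ge\lambda R_{\alpha,M}$ for all $\alpha\in[1,\infty)$, and in particular $\KL_{M'}\ge\lambda\,\KL_M$;
\item[(c)] $\chi^2_{M'}\ge\sinh^2\big(\lambda\operatorname{arsinh}\sqrt{\chi^2_M}\big)$.
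\end{enumerate}
The bounds for KL and $\chi^2$ are best possible for all $M,M'$ and every prescribed positive value of $\KL_M$ or $\chi_M^2$, respectively.
\end{thm}
\begin{proof}
See Appendix~\ref{ap:fixed}.
\end{proof}

Part (b) can also be read off from the convexity established in \cite{wu}. Our main result is that it survives the arrival of new data with the same constant.

\begin{thm}[New data]\label{thm:new}
For arbitrary distributions, suppose that the new data have relative information at most $(M'-M)/(M-1)$ at $P$. Then
\begin{equation}\label{eq:main}
\E\left[\frac{R'_{\alpha,M'}}{M'-1}\,\middle|\,\data\right]\ \ge\ \frac{R_{\alpha,M}}{M-1}\qquad\text{for all }\alpha\in[1,\infty).
\end{equation}
In particular,
\[
\E[\KL'_{M'}|\data]\ge\lambda\,\KL_M,\qquad
1+\E[(\chi^2_{M'})'|\data]\ge(1+\chi^2_M)^\lambda .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{ap:new}.
\end{proof}

\begin{thm}[Exact threshold for exponential families]\label{thm:exp}
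Fix $M,M'$, sample sizes $1\le N\le N'$, and $\alpha\in[1,\infty)$.
\begin{enumerate}
\item[(a)] If $N'/N\le\lambda$, then \eqref{eq:main} holds in every exponential family model with a log-concave prior.
\item[(b)] If $N'/N>\lambda$, then for every $\varepsilon>0$ there is such a model, in some dimension, with
\[
\E R'_{\alpha,M'}<\varepsilon\,\E R_{\alpha,M}<\infty .
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{ap:exp}.
\end{proof}

\begin{thm}[Exact threshold for Gaussian measurements]\label{thm:gauss}
In a linear Gaussian model with a log-concave prior, suppose that $H'\preceq\nu H$ for some $\nu\ge1$. Then
\begin{equation}\label{eq:gauss}
\E[\KL'_{M'}|\data]\ \ge\ \min\{\lambda,\lambda^2/\nu\}\,\KL_M .
\end{equation}
For i.i.d.\ samples one can take $\nu=N'/N$, and the factor is then best possible whenever $\nu\ge\lambda$. Consequently, $\E\KL'_{M'}\ge\E\KL_M$ holds in all such i.i.d.\ models if and only if $N'/N\le\lambda^2$.
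\end{thm}
\begin{proof}
See Appendix~\ref{ap:gauss}.
\end{proof}

Theorem~\ref{thm:exp} describes an abrupt transition. Up to the threshold $N'/N=\lambda$, the expected divergence is multiplied by at least $\lambda$. Past it, no positive factor can be guaranteed. With Gaussian measurements the guaranteed factor decays gradually, and the data must grow at least quadratically in $M-1$ to keep the expected KL divergence from increasing.

Theorem~\ref{thm:new} also covers different sensors. Suppose the dataset of agent $m$ follows its own exponential family with log-partition function $A_m$, as in logistic or Poisson regression with a fixed design. By Proposition~\ref{prop:criterion}, \eqref{eq:main} holds on adding agent $M+1$ whenever $V+\sum_{m\le M}A_m-(M-1)A_{M+1}$ is convex. If the new agent instead observes $\mathcal N(\mathbf f(\theta),I)$ with a nonlinear $L$-Lipschitz map $\mathbf f$, the same condition applies with $A_{M+1}(\theta)=L^2\|\theta\|^2/2$.

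For identical agents the condition says that the local posteriors are log-concave, which allows some priors that are not. In this case we also obtain the exact slope of the KL divergence.

\begin{cor}[Every agent brings its own data]\label{cor:equal}
In an exponential family model, let each agent bring $n$ new samples, and compute $R_{\alpha,M}$ from the data of the first $M$ agents. Suppose that $\pi$ is bounded, $\E|V(\theta)|<\infty$, and $V+nA$ is convex. Then $(R_{\alpha,M}/(M-1))_{M\ge2}$ is a submartingale for every $\alpha\in[1,\infty)$, possibly with infinite mean when $\alpha>1$. Moreover,
\begin{equation}\label{eq:linear}
(M-1)\,\E\KL_2\le\E\KL_M\le(M-1)\,\E\Delta(\theta)<\infty,
\end{equation}
where
\[
\Delta(\theta)=\sup_{u\in\Theta}\Big\{\log\frac{\pi(u)}{\pi(\theta)}-nB_A(u,\theta)\Big\}.
\]
If $A$ is strictly convex, then $\KL_M/(M-1)\to\Delta(\theta)$ almost surely and in $L^1$.
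\end{cor}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

Finally, Theorem~\ref{thm:gauss} gives a rate for the flat prior limit considered in \cite[Theorem~1]{wu}.

\begin{cor}[Widening the prior]\label{cor:q}
Fix $M\ge2$ and a linear Gaussian model with $H\succ0$. Let the prior be $q_0^{-d/2}\pi_1(\theta/\sqrt{q_0})$, where $\pi_1=e^{-V_1}$ is log-concave. Then $\E\KL_M$ is nonincreasing in $q_0$, while $q_0\,\E\KL_M$ is nondecreasing and
\[
q_0\,\E\KL_M\le\frac{(M-1)^2}{2}\int_{\{\pi_1>0\}}\nabla V_1^\top H^{-1}\nabla V_1\;\pi_1 .
\]
\end{cor}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

Thus, if this integral is finite and $\pi_1$ is not uniform, the expected divergence is of exact order $1/q_0$ as $q_0\to\infty$.

\section{Examples}\label{sec:examples}

The first example shows that the factor in Theorem~\ref{thm:gauss} is optimal. The other two show that monotonicity with new data needs hypotheses.

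\subsection{Distributed estimation of a Gaussian mean}\label{sec:exa}

Let $\theta\sim\mathcal N(0,q_0)$ and take $N$ samples from $\mathcal N(\theta,1)$. The posterior is $\mathcal N(\mu,q_0/(1+Nq_0))$. With $v=s/(1+Nq_0)$, a Gaussian integral in \eqref{eq:G} gives
\[
2\,\KL_M=v-\log(1+v)+\frac{s\mu^2}{q_0}\,\frac{v}{1+v}.
\]
Since $s\,\E\mu^2/q_0=s-v$, we obtain
\begin{equation}\label{eq:closed}
\E\KL_M=\frac12\left[\frac{M(M-1)}{M+Nq_0}-\log\frac{M+Nq_0}{1+Nq_0}\right].
\end{equation}
For $N\ge1$ this is asymptotic to $s^2/(2Nq_0)$ as $q_0\to\infty$. Therefore $\E\KL'_{M'}/\E\KL_M\to\lambda^2N/N'$.

\subsection{Fusion of class probabilities}

Take two classes with prior probabilities $0.6$ and $0.4$. Each agent independently observes the label with error probability $0.1$. Let $Z_M$ be the log-odds that CIP assigns to the true class. Given the class, $Z_M$ is a sum of $M$ independent terms, and $\E e^{-Z_M/2}\le(2\sqrt{0.09}\sqrt{1.5})^M$. The KL divergence is at most the cross-entropy, and $\log(1+x)\le\sqrt x$. Hence, for $M\ge2$,
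\[
0<\E\KL_M\le\E\log(1+e^{-Z_M})\le0.74^M .
\]
So the theorem of \cite{wu} does not extend to new data without a condition such as Definition~\ref{def:rel}.

\subsection{Intermittent sensors}

Log-concavity of both the prior and the likelihood is not enough either. Let $\theta\sim\mathcal N(0,1)$. Each sensor independently fails with probability $1/2$ and returns nothing. Otherwise it returns $n$ samples from $\mathcal N(\theta,1)$. Condition on the number of working sensors and use \eqref{eq:closed}. As $n\to\infty$, only the event that all sensors fail contributes, so
\[
\E\KL_M\to2^{-M-1}(M-1-\log M).
\]
This limit exceeds $0.056$ for $M=3$ and is below $0.051$ for $M=4$. For large $n$, the fourth agent therefore lowers the expected divergence.

\section{Conclusions}\label{sec:conclusions}

The error caused by counting a shared prior repeatedly keeps growing when new agents bring new data, provided that the relative information of those data is at most $(M'-M)/(M-1)$. With log-concave priors, the permitted growth of the sample size is exactly linear in $M-1$ over all exponential families. For the KL divergence with linear Gaussian measurements it is exactly quadratic. For fixed data, all $f$-divergences are monotone, and the growth laws found for KL and $\chi^2$ are optimal.

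The results with new data average over the Bayesian predictive law and concern R\'enyi orders $\alpha\ge1$. We have not determined the thresholds for orders below one or for total variation. For $\alpha=2$, the sharpness statement concerns the mean of $\log(1+\chi^2)$ and not the mean of $\chi^2$.

\appendices

\section{Proof of Theorem \ref{thm:fixed}}\label{ap:fixed}

\begin{lem}\label{lem:cross}
Let $X$ be a real random variable under $P$. Let $\varphi,\psi:\mathbb R\to\mathbb R$ be such that $\varphi$ and $\psi-\varphi$ are nondecreasing and $e^{\varphi(X)},e^{\psi(X)}$ are integrable. Put $r_\varphi(x)=e^{\varphi(x)}/P(e^{\varphi(X)})$, and define $r_\psi$ likewise. Then $P(f(r_\varphi(X)))\le P(f(r_\psi(X)))$ for every convex $f:(0,\infty)\to\mathbb R$.
\end{lem}
\begin{proof}
Both integrals exist in $(-\infty,\infty]$, because $f$ has an affine minorant. Consider the subsets $I_-=\{r_\psi<r_\varphi\}$ and $I_+=\{r_\psi>r_\varphi\}$ of $\mathbb R$. If either is empty, then $r_\psi(X)=r_\varphi(X)$ almost surely, since both have mean one. Otherwise $I_-$ lies to the left of $I_+$, since $r_\psi/r_\varphi$ is nondecreasing. Let $f'_+$ be the right derivative of $f$. The function $f'_+(r_\varphi)$ is nondecreasing, so there is a real $a$ with $f'_+(r_\varphi)\le a$ on $I_-$ and $f'_+(r_\varphi)\ge a$ on $I_+$. Then
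\[
f(r_\psi)\ge f(r_\varphi)+f'_+(r_\varphi)(r_\psi-r_\varphi)\ge f(r_\varphi)+a(r_\psi-r_\varphi).
\]
Evaluated at $X$, the last term has mean zero.
\end{proof}

Part (a) is the lemma with $X=-V$, $\varphi(x)=sx$ and $\psi(x)=s'x$. Part (b) follows from \eqref{eq:G} and Jensen's inequality $\log P(e^{\lambda g})\ge\lambda\log P(e^g)$.

For (c), we may assume $\chi^2_{M'}<\infty$. By \eqref{eq:G} and the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:cosh}
\sqrt{1+\chi^2_M}=\sqrt{P(e^{sV})P(e^{-sV})}=\min_{a\in\mathbb R}P\big(\cosh(s(V-a))\big),
\end{equation}
and likewise for $M'$. Let $\Phi(y)=\cosh(\lambda\operatorname{arcosh}y)$ for $y\ge1$. We have $\Phi'(\cosh x)=\lambda\sinh(\lambda x)/\sinh x$. This is positive and nondecreasing in $x>0$, because $x\coth x$ is increasing. So $\Phi$ is increasing and convex. With $a$ the minimizer in \eqref{eq:cosh} for $M'$, Jensen's inequality gives
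\[
\sqrt{1+\chi^2_{M'}}=P\big(\Phi(\cosh(s(V-a)))\big)\ge\Phi\big(P(\cosh(s(V-a)))\big)\ge\Phi\Big(\sqrt{1+\chi_M^2}\Big).
\]
This is equivalent to (c).

For optimality take $\Theta=\{1,2\}$, where any prior and any posterior of full support are related by some likelihood. Put $b=V(2)-V(1)>0$. If $P=(1/2,1/2)$, then $\chi^2_M=\sinh^2(sb/2)$. This takes every positive value and gives equality in (c). If $P=(1-\varepsilon,\varepsilon)$, then
\[
\KL_M=s\varepsilon b+\log(1-\varepsilon+\varepsilon e^{-sb}).
\]
Given $\delta>0$, choose $b$ with $\KL_M=\delta$. Then $\KL_{M'}\le s'\varepsilon b\le\lambda(\delta-\log(1-\varepsilon))$, which tends to $\lambda\delta$ as $\varepsilon\to0$.

\section{Transport estimates and proof of Proposition \ref{prop:criterion}}\label{ap:transport}

We use McCann's theorem \cite{mccann}, \cite[Section~9.3]{ags} in the following form. Suppose that two probability densities on $\mathbb R^d$ have finite second moments and finite differential entropies $h$. Let $(\theta,u)$ be their optimal coupling for the quadratic cost. Then, for every $t\in[0,1]$, the vector $z_t=(1-t)\theta+tu$ has a density and
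\begin{equation}\label{eq:mccann}
h(z_t)\ge(1-t)h(\theta)+t\,h(u).
\end{equation}
The next lemma is a standard consequence. We include its proof because we need both conclusions for the same coupling.

\begin{lem}\label{lem:transport}
Let $P$ have density $e^{-W}$ on an open convex set $\Theta$. Let $U$ be differentiable and convex on $\Theta$, with $W-U$ convex. If $dQ/dP$ is bounded, there is a coupling of $\theta\sim P$ and $u\sim Q$ such that the law $P_t$ of $z_t$ satisfies
\begin{equation}\label{eq:disp}
\KL(P_t\|P)+\E\big[(1-t)U(\theta)+tU(u)-U(z_t)\big]\le t\,\KL(Q\|P),\qquad 0\le t\le1,
\end{equation}
and
\begin{equation}\label{eq:breg}
\E B_U(u,\theta)\le\KL(Q\|P).
\end{equation}
\end{lem}
\begin{proof}
The law $P$ is log-concave. Hence it has finite second moments, and $W$ is bounded below and $P$-integrable. Since $dQ/dP$ is bounded, $Q$ has finite second moments and finite entropy, and $W$ is $Q$-integrable. Take the coupling in \eqref{eq:mccann}, and let $J_t\ge0$ be the expression in square brackets in \eqref{eq:disp}. Convexity of $W-U$ gives
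\[
W(z_t)+J_t\le(1-t)W(\theta)+tW(u).
\]
Take expectations and subtract \eqref{eq:mccann}. Since $\KL(P_t\|P)=\E W(z_t)-h(z_t)$, this proves \eqref{eq:disp}. In particular $\E J_t/t\le\KL(Q\|P)$. As $t\downarrow0$ we have $J_t/t\to B_U(u,\theta)$, so Fatou's lemma gives \eqref{eq:breg}.
\end{proof}

Proposition~\ref{prop:criterion} follows from \eqref{eq:breg} with $U=A/\rho$.

\section{Proof of Theorem \ref{thm:new}}\label{ap:new}

In this appendix $\data$ is fixed and expectations are conditional on it. Thus $\theta\sim P$, $Y\sim L_\theta$, and $P'$ is the conditional law of $\theta$ given $Y$.

\begin{lem}\label{lem:coupling}
Let $(\theta,u)$ be a coupling of $P$ and $Q$. If $g$ is $Q$-integrable and $\log P'(e^g)$ is integrable, then
\[
\E\log P'(e^g)\ge Q(g)-\KL(Q\|P)-\E\,c(\theta,u).
\]
\end{lem}
\begin{proof}
We may assume that the right side is finite. Write the coupling as $Q(du)\gamma(d\theta|u)$, and define two laws of $(u,\theta,y)$ by
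\[
\mu_1=Q(du)\,\gamma(d\theta|u)\,L_\theta(dy),\qquad
\mu_0=P(du)\,\gamma(d\theta|u)\,L_u(dy).
\]
By the chain rule, $\KL(\mu_1\|\mu_0)=\KL(Q\|P)+\E\,c(\theta,u)$. Let $\psi(y)$ be the value of $\log P'(e^g)$ when $Y=y$, and put $\xi(u,y)=g(u)-\psi(y)$.

Under $\mu_0$, the pair $(u,y)$ has the law of $(\theta,Y)$, so $\mu_0(e^\xi)=1$. Under $\mu_1$, we have $\theta\sim P$, so $y$ has the law of $Y$ and $\mu_1(\xi)=Q(g)-\E\psi(Y)$. The Donsker--Varadhan inequality $\mu_1(\xi)\le\KL(\mu_1\|\mu_0)+\log\mu_0(e^\xi)$ now gives the claim.
\end{proof}

Let $g$ be bounded and put $dQ=e^g\,dP/P(e^g)$. By hypothesis there is a coupling with $\E\,c(\theta,u)\le(\lambda-1)\KL(Q\|P)$. Lemma~\ref{lem:coupling}, applied to $\lambda g$, yields the reverse hypercontractive inequality
\begin{equation}\label{eq:rhc}
\E\log P'(e^{\lambda g})\ge\lambda\,Q(g)-\lambda\,\KL(Q\|P)=\lambda\log P(e^g).
\end{equation}
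For $\alpha=1+\beta>1$, apply \eqref{eq:rhc} to both $g$ and $-\beta g$. For $\alpha=1$, apply it to $g$ and use $\E P'(g)=P(g)$. In either case \eqref{eq:G} gives
\begin{equation}\label{eq:bounded}
\E\,G_\alpha(P',\lambda g)\ge\lambda\,G_\alpha(P,g)\qquad\text{for bounded }g.
\end{equation}

Now let $g=-sV$ and $g_k=\max\{-k,\min\{g,k\}\}$. Both $g_k$ and $g-g_k$ are nondecreasing functions of $g$. Lemma~\ref{lem:cross} under $P'$, with $f(x)=-\log x$ or $f(x)=x^{-\beta}$, shows that $G_\alpha(P',\lambda g)\ge G_\alpha(P',\lambda g_k)$. Together with \eqref{eq:bounded}, this gives
\[
\E R'_{\alpha,M'}\ge\lambda\,G_\alpha(P,g_k).
\]
Apply monotone convergence separately on $\{g\ge0\}$ and $\{g<0\}$. As $k\to\infty$, the integrals $P(e^{g_k})$, $P(e^{-\beta g_k})$ and $P(g_k)$ converge to the corresponding integrals of $g$. No indeterminate form arises, because $0<P(e^g)<\infty$. Hence $G_\alpha(P,g_k)\to R_{\alpha,M}$, which proves \eqref{eq:main}. The statement about $\chi^2$ follows from the case $\alpha=2$ and Jensen's inequality for the exponential.

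\section{Proof of Theorem \ref{thm:exp}}\label{ap:exp}

\subsection{Up to the threshold}

If $\lambda=1$, then $N'=N$ and there is nothing to prove. Otherwise, by \eqref{eq:expW},
\[
(\lambda-1)W-(N'-N)A=(\lambda-1)V+(\lambda N-N')A+\text{affine function},
\]
which is convex. Proposition~\ref{prop:criterion} and Theorem~\ref{thm:new} give (a).

\subsection{Past the threshold}

Put $\kappa=s'/N'$ and $\eta=s-N\kappa$. The assumption $N'/N>\lambda$ says that $\eta>0$. Fix $L>0$, and let the dimension be $k\ge2$. Define
\[
\Theta=\Big\{\theta\in(0,\infty)^k:\ \sum_i\theta_i<1\Big\},\qquad
x=1-\sum_i\theta_i\in(0,1),\qquad \pi(\theta)\propto e^{kx}.
\]
This prior is log-concave. Let each sample be Poisson with mean $A(\theta)=(\kappa k/L)e^{-Lx}$. This is an exponential family with $T(y)=Ly(1,\dots,1)^\top$ and log-partition function $A$. We let $k\to\infty$.

The prior density of $x$ is proportional to $(1-x)^{k-1}e^{kx}$. The function $\phi(x)=x+\log(1-x)$ is strictly decreasing with $\phi(0)=0$, so $x\to0$ in probability. Let $S$ be the sum of the $N$ samples, and put $Z=LS/k$. Given $\theta$, the variable $Z$ has mean $N\kappa e^{-Lx}$ and variance at most $N\kappa L/k$. Hence $Z\to N\kappa$ in probability.

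Set $b(x)=x-(1-e^{-Lx})/L$, so that
\begin{equation}\label{eq:b}
\max\{0,x-1/L\}\le b(x)\le x .
\end{equation}
The posterior density of $x$ is proportional to
\[
w_k(x)=(1-x)^{k-1}\exp\big\{k\,[\,x-N\kappa b(x)+(N\kappa-Z)x\,]\big\}.
\]
For each fixed $r\in\mathbb R$ we have, in probability,
\[
\frac1k\log\int_0^1e^{rkx}w_k(x)\,dx\ \longrightarrow\
\Psi_N(r):=\max_{0\le x<1}\{rx+\phi(x)-N\kappa b(x)\}.
\]
Indeed, deleting the term $(N\kappa-Z)x$ changes the left side by at most $|N\kappa-Z|$. The remaining integrand is the $(k-1)$th power of the continuous function $(1-x)e^{(r+1)x-N\kappa b(x)}$, times a fixed positive continuous function on $[0,1]$. The limit then follows from the convergence of $L^p$ norms to the supremum norm.

For $r\le0$ we have $\Psi_N(r)=0$. In particular, $k^{-1}\log P(e^{rkx})\to\Psi_N(r)$ in probability for every $r$. Also $P(x)\to0$ in probability, because $\E P(x)=\E x\to0$. Since $-sV$ equals $skx$ up to a constant, \eqref{eq:G} gives $R_{\alpha,M}/k\to\Psi_N(s)$ in probability, as well as $0\le R_{\alpha,M}/k\le s$. The same argument applies to $(M',N')$. By bounded convergence,
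\[
\E R_{\alpha,M}/k\to\Psi_N(s),\qquad \E R'_{\alpha,M'}/k\to\Psi_{N'}(s').
\]
Finally, \eqref{eq:b} and $N'\kappa=s'$ give
\[
\Psi_N(s)\ge\max_{0\le x<1}\{\eta x+\phi(x)\}=\eta-\log(1+\eta)>0,\qquad
\Psi_{N'}(s')\le s'/L .
\]
Choose $L$ with $s'/L<\varepsilon(\eta-\log(1+\eta))$, and then choose $k$ large. This proves (b).

\section{Proof of Theorem \ref{thm:gauss}}\label{ap:gauss}

Replacing $\nu$ by $\max\{\nu,\lambda\}$, we may assume $\nu\ge\lambda$. Put $t=\lambda/\nu\in(0,1]$. We fix $\data$ and take expectations conditionally on it. The idea is to apply Lemma~\ref{lem:coupling} after moving only the fraction $t$ of the way from CIL to CIP.

The prior is log-concave and the likelihood is bounded, so $V$ is bounded below and $P$-integrable. Let $Q=\wt P_M$. Then $dQ/dP$ is bounded. By \eqref{eq:gaussW}, Lemma~\ref{lem:transport} applies with $U(v)=\frac12v^\top Hv$. For its coupling, set
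\[
K=\KL(Q\|P),\qquad w=\E\,U(u-\theta).
\]
Inequalities \eqref{eq:disp} and \eqref{eq:breg} become
\begin{equation}\label{eq:g1}
\KL(P_t\|P)\le tK-t(1-t)w,\qquad w\le K .
\end{equation}
From \eqref{eq:tilt} we have the identity
\begin{equation}\label{eq:jeffreys}
s\,\E[V(\theta)-V(u)]=\KL_M+K .
\end{equation}
Convexity of $V$ and the assumption $H'-H\preceq(\nu-1)H$ give, respectively,
\begin{equation}\label{eq:g2}
s'\,\E[V(\theta)-V(z_t)]\ge\lambda t\,(\KL_M+K),\qquad
\E\,c(\theta,z_t)\le(\nu-1)t^2w .
\end{equation}

Apply Lemma~\ref{lem:coupling} to the coupling $(\theta,z_t)$ and to $g=-s'V$. Its integrability conditions hold because
\[
\inf V\le V(z_t)\le(1-t)V(\theta)+tV(u),\qquad
-s'P'(V)\le\log P'(e^{-s'V})\le-s'\inf V .
\]
Using \eqref{eq:g1}, \eqref{eq:g2} and $\nu t=\lambda$, we obtain
\begin{align*}
\E\KL'_{M'}&=\E\log P'(e^{-s'V})+s'P(V)\\
&\ge s'\,\E[V(\theta)-V(z_t)]-\KL(P_t\|P)-\E\,c(\theta,z_t)\\
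&\ge\lambda t(\KL_M+K)-tK+t(1-t)w-(\nu-1)t^2w\\
&=\lambda t\,\KL_M+t(\lambda-1)(K-w)\ \ge\ \frac{\lambda^2}{\nu}\,\KL_M .
\end{align*}
This proves \eqref{eq:gauss}. Section~\ref{sec:exa} shows that the factor $\lambda^2/\nu$ cannot be increased, even after averaging over $\data$. It also shows that monotonicity fails when $N'/N>\lambda^2$.

\section{Proofs of Corollaries \ref{cor:equal} and \ref{cor:q}}\label{ap:cor}

\subsection{Every agent brings its own data}

With $M$ agents, $W-snA$ equals $V+nA$ up to an affine function, so it is convex. By Proposition~\ref{prop:criterion}, the data of the next agent have relative information at most $1/s$. Theorem~\ref{thm:new} gives the submartingale property, and hence the lower bound in \eqref{eq:linear}.

The function $V$ is continuous. So $\Delta$ is lower semicontinuous, and it is integrable because $0\le\Delta\le V-\inf V$. Almost surely $V$ is $P$-integrable. Apply Lemma~\ref{lem:transport} with $U=snA$ and $Q=\wt P_M$. Identity \eqref{eq:jeffreys} holds for this coupling too, and with \eqref{eq:breg} it gives
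\begin{equation}\label{eq:upper}
\frac{\KL_M}{s}\le\E\big[V(\theta)-V(u)-nB_A(u,\theta)\,\big|\,\data\big]\le P(\Delta).
\end{equation}
Averaging proves the upper bound in \eqref{eq:linear}.

Now let $A$ be strictly convex. The sample mean of $T$ converges almost surely to $\nabla A(\theta)$, and $\nabla A$ is continuous and injective. So $\theta$ is almost surely a measurable function of the infinite data sequence. By L\'evy's martingale theorem, $P(\Delta)\to\Delta(\theta)$ and $P(V)\to V(\theta)$ almost surely and in $L^1$.

Let $\ell_M(u)=p(\data|u)/p(\data|\theta)$. Then
\[
\KL_M=\log\int\pi^M\ell_M-\log\int\pi\ell_M+sP(V).
\]
The integral $\int\pi\ell_M$ has mean one. By Markov's inequality and the Borel--Cantelli lemma, it is almost surely at most $M^2$ for all large $M$. Also, almost surely, $M^{-1}\log\ell_M(u)\to-nB_A(u,\theta)$ locally uniformly in $u$. Restricting the first integral to a small ball around an arbitrary point of $\Theta$, and shrinking the ball, gives
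\[
\liminf_{M\to\infty}\frac1M\log\int\pi^M\ell_M\ge\sup_{u\in\Theta}\{-V(u)-nB_A(u,\theta)\}.
\]
Thus $\liminf\KL_M/s\ge\Delta(\theta)$ almost surely. Inequality \eqref{eq:upper} gives the matching upper limit. It also gives uniform integrability, and hence convergence in $L^1$.

\subsection{Widening the prior}

Rescale the parameter by $1/\sqrt{q_0}$. Both fusion rules commute with this linear change of variables, and $\KL_M$ is unchanged. The prior becomes $\pi_1$ and the information matrix becomes $q_0H$. The posterior depends on the data only through a statistic with law $\mathcal N(q_0H\theta,q_0H)$ given $\theta$. Increasing $q_0$ to $q_0'$ is therefore equivalent, in law, to adding new data with information matrix $(q_0'-q_0)H$.

By Jensen's inequality, $\E[\log P'(e^{-sV_1})|\data]\le\log P(e^{-sV_1})$, so $\E\KL_M$ does not increase. By Theorem~\ref{thm:gauss} with $\lambda=1$ and $\nu=q_0'/q_0$, the product $q_0\,\E\KL_M$ does not decrease.

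The convex function $V_1$ is differentiable almost everywhere on its domain. Using \eqref{eq:jeffreys}, \eqref{eq:breg} and convexity, we get
\[
\KL_M\le\E\Big[s\nabla V_1(\theta)^\top(\theta-u)-\frac{q_0}{2}(\theta-u)^\top H(\theta-u)\,\Big|\,\data\Big]
\le\frac{s^2}{2q_0}\,P\big(\nabla V_1^\top H^{-1}\nabla V_1\big).
\]
Averaging over $\data$ completes the proof.

\end{document}
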